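# Energy functionals for nonsymmetric and odd-order obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the obstacle problem for a linear differential operator $T$ with smooth coefficients has an energy, that is, a single functional whose unique minimizer above each smooth obstacle is the solution. The functional need not be continuous, convex or local. For a scalar coercive Dirichlet problem on a smooth bounded domain of dimension at least two, we prove that an energy exists if and only if $T$ has order two or $\rho T$ is symmetric for some positive function $\rho$. The same condition characterizes uniqueness for cyclic switching quasi variational inequalities with identical modes. In this setting, when the order is at least four, every continuous energy agrees on supersolutions with an increasing function of the quadratic one. We also treat invertible two-point boundary value problems of order at least three that have at most one solution for each continuous obstacle. These have an energy if and only if some $\rho T$ is symmetric, and so never in odd order.

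**Keywords:** obstacle problem; quasi variational inequality; $g$-symmetry; inverse problem of the calculus of variations; layer potentials

**Mathematics Subject Classification:** 49J40, 49N45, 35J86, 90C33

## 1. Introduction

The obstacle problem is the model example of the variational inequalities introduced by Stampacchia [1]. Given an operator $T$, a load $f$ and an obstacle $\psi$, one seeks $u\ge\psi$ with $Tu\ge f$, and with $Tu=f$ wherever $u>\psi$. In two classical situations the solution is a minimizer. If $T$ is symmetric and positive, it obeys Dirichlet's principle. If $T$ is coercive and of second order, symmetric or not, the solution is the least supersolution above $\psi$, as in Perron's method [2].

Obstacles that depend on the solution lead to the quasi variational inequalities of Bensoussan and Lions [3]. To reach nonsymmetric and odd-order problems, Noor [4] introduced variational inequalities containing a second operator $g$; see the survey [5]. This programme draws on the work of Filippov [6] and Tonti [7], who showed that nonsymmetric *equations* acquire variational formulations once symmetry is replaced by $g$-symmetry. Noor, Noor and Mohsen [8] motivate their general quasi variational inequalities by a third-order obstacle problem with switching costs, to which they attach an energy built with $g=d/dx$. This raises the question of which *obstacle problems* have an energy at all.

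The known variational formulations do not answer it. The multiplier problem of the calculus of variations [9] concerns equations and smooth Lagrangians. Gap functions [10] and selfdual Lagrangians [11] apply to nonsymmetric inequalities, but they are constructed from the constraint set and change with the obstacle. The closest questions come from finite-dimensional economics, where one asks whether observed choices maximize a utility [12,13], or whether a game has an ordinal potential [14]. Perron's principle shows that one cannot simply differentiate an unknown energy twice and conclude that $T$ is symmetric.

In this paper we answer the question for scalar coercive Dirichlet problems and for two-point problems of order at least three, under the assumptions (E) and (O) of Section 2. Above order two, an energy exists exactly when $T$ is $g$-symmetric with $g$ equal to multiplication by a positive function. In particular, the third-order problem of [8] has none. Neither has $\Delta^2+\varepsilon\,\partial_{x_1}$, for any $\varepsilon\ne0$. In dimension at least two the obstruction is a finite cycle of obstacle problems, and such a cycle is a nontrivial solution of a switching quasi variational inequality.

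The proof uses reactions carried by hypersurfaces. When the order exceeds two, the hypersurface can be moved without changing the solution on it to first order. Moving it around a small loop leaves a second-order change, and this change detects the asymmetry of $T$. The use of small loops goes back to Carathéodory [15], and that of cycles to the theory of revealed preference [12,13]. We also use Debreu's argument against lexicographic utilities [16] and Kolmogorov's criterion for reversibility [17].

## 2. Basic definitions and results

Let $T$ be a scalar linear differential operator of order $n$ with real coefficients in $C^\infty(\overline\Omega)$, acting on a space $H$ specified below. Fix $f\in C^\infty(\overline\Omega)$ and put $K_\psi=\{v\in H:v\ge\psi\}$. The obstacle problem is to find $u\in K_\psi$ such that
$$\langle Tu-f,v-u\rangle\ge0,\qquad\forall v\in K_\psi. \tag{2.1}$$
We call $v\in H$ a *supersolution* if $\langle Tv-f,\varphi\rangle\ge0$ whenever $0\le\varphi\in H$. Every solution of (2.1) is a supersolution. We consider two settings.

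**(E)** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with smooth boundary, $n=2m\ge2$, and $H=H_0^m(\Omega)$. Moreover, $\langle Tv,v\rangle\ge c\|v\|_H^2$ for some $c>0$. In particular, the principal symbol $p(x,\xi)$ is positive for $x\in\overline\Omega$ and $\xi\neq0$.

**(O)** Here $\Omega=(a,b)$, $n\ge3$, and the leading coefficient $p_n$ has no zero on $[a,b]$. The space $H$ consists of the functions $v$ for which $v^{(n)}$ is a finite measure on $\Omega$ and which satisfy $n$ given homogeneous linear conditions on $v^{(j)}(a+)$ and $v^{(j)}(b-)$, $j<n$. The pairing is $\langle Tu,v\rangle=\int_\Omega v\,d(Tu)$. We assume that $T$ is injective on $H$, and that (2.1) has at most one solution for each continuous $\psi$.

In both settings $T$ has an inverse $G$, whose kernel $G(x,y)$ is locally integrable and smooth off the diagonal. In (O) the kernel is of class $C^{n-2}$ and is smooth up to the diagonal from each side.

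**Definition 2.1.** An *energy* is a function $I:H\to\mathbb R\cup\{+\infty\}$ such that, for every $\psi\in C^\infty(\overline\Omega)$ and every solution $u$ of (2.1),
$$I(u)<I(v),\qquad\forall v\in K_\psi\setminus\{u\}. \tag{2.2}$$

An energy may depend on $T$ and $f$ in any way, but not on $\psi$. The uniqueness assumption in (O) would be automatic if (2.2) were required for all continuous obstacles.

**Definition 2.2.** The operator $T$ is *symmetrizable* if there is a positive $\rho\in C^\infty(\overline\Omega)$ such that
$$\langle Tu,\rho v\rangle=\langle Tv,\rho u\rangle,\qquad\forall u,v\in H. \tag{2.3}$$

This is $g$-symmetry in the sense of [6–8], with $g(v)=\rho v$.

### Applications

For a fixed obstacle, the third-order problem of [8] is
$$-u'''\ge f,\quad u\ge\psi,\quad(-u'''-f)(u-\psi)=0,\quad u(a)=u'(a)=u'(b)=0. \tag{2.4}$$
Integration by parts gives $\langle Tw,(b-x)w\rangle=\frac32\int_a^b(w')^2$ for $w\in H$. If $w$ is the difference of two solutions, the left side is nonpositive, so $w=0$. The identity also gives injectivity. Thus (2.4) belongs to (O).

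The operator $\Delta^2+\varepsilon\,\partial_{x_1}$ of Munk's model of ocean circulation [18] belongs to (E) for every real $\varepsilon$.

Finally, let $k_1,\dots,k_N\in C(\overline\Omega)$ be positive switching costs. The *cyclic switching problem* with $N$ identical modes is the quasi variational inequality
$$u^i\text{ solves (2.1) with }\psi=u^{i+1}-k_i,\qquad i\in\mathbb Z/N\mathbb Z. \tag{2.5}$$
It always has the *trivial solution* $u^1=\dots=u^N=Gf$.

### Special cases

We record the two classical minimum principles, after a preliminary fact about (O).

**Lemma 2.1.** *In (O), let $x_1,\dots,x_N\in\Omega$ be distinct. Then all principal minors of $S=[G(x_i,x_j)]$ are positive, and there is a vector $\sigma>0$ with $S\sigma>0$.*

*Proof.* Suppose that $\tau\ne0$ and $\tau_i(S\tau)_i\le0$ for all $i$. The two distinct functions $Gf+\sum_i\tau_i^\pm G(\cdot,x_i)$ then solve (2.1) with their minimum as obstacle, contrary to (O). Thus $S$ reverses the sign of no nonzero vector. Both conclusions are standard consequences of this property [19, Section 3.3]. □

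**Lemma 2.2.** *The following functionals satisfy (2.2) for every obstacle, smooth or not.*

*i. If $T$ is symmetrizable:*
$$I_\rho(v)=\langle Tv,\rho v\rangle-2\langle f,\rho v\rangle. \tag{2.6}$$

*ii. In (E) with $n=2$: the functional equal to $\int_\Omega v$ on supersolutions and to $+\infty$ elsewhere.*

*Proof.* i. We first check that $Q(v)=\langle Tv,\rho v\rangle$ is positive definite. In (E), Gårding's inequality shows that $Q(v)/\int\rho v^2$ attains its minimum $\lambda$ at a solution of $Tv=\lambda v$. Coercivity gives $\lambda>0$. In (O), the continuous symmetric kernel $\rho(x)G(x,y)$ is positive semidefinite by Lemma 2.1, so $Q\ge0$. If $Q(v)=0$, the Cauchy–Schwarz inequality applied to $v$ and $G(\cdot,x)$ gives $v(x)=0$.

Let $u$ solve (2.1) and let $v\in K_\psi\setminus\{u\}$. For small $c>0$ we have $u+c\rho(v-u)\in K_\psi$. Hence
$$I_\rho(v)-I_\rho(u)=2\langle Tu-f,\rho(v-u)\rangle+Q(v-u)>0.$$

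ii. Let $v\in K_\psi$ be a supersolution and put $w=(u-v)^+$. Since $u-w\in K_\psi$, we have $\langle Tu-f,w\rangle\le0\le\langle Tv-f,w\rangle$. Thus $\langle Tw,w\rangle\le0$, and $u\le v$. □

## 3. Chains of obstacle problems

In this section $n\ge3$. Subtracting the smooth function $Gf$ from all functions and obstacles, we assume that $f=0$.

Let $\Sigma\subset\Omega$ be a compact smooth hypersurface without boundary, with unit normal $\nu$ and surface measure $dS$. In (O), this means a finite set with counting measure and $\partial_\nu=d/dx$. A *layer* is a measure $\sigma\,dS$ with $\sigma$ smooth and positive, and $G(\sigma\,dS)$ is its *potential*. A *smooth family* of layers has the form $(\phi_\theta)_*(\sigma_\theta\,dS)$, where the embeddings $\phi_\theta:\Sigma\to\Omega$ and the positive densities $\sigma_\theta$ depend smoothly on finitely many parameters.

For $\tau\in C^\infty(\Sigma)$, put $S\tau=G(\tau\,dS)|_\Sigma$. A *null potential* with data $\alpha,\beta\in C^\infty(\Sigma)$ is a function $w=G\ell$ such that
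$$\langle\ell,\varphi\rangle=\int_\Sigma(\alpha\varphi+\beta\,\partial_\nu\varphi)\,dS,\qquad w|_\Sigma=0. \tag{3.1}$$
It is of class $C^1$ if $n\ge4$. If $n=3$, it is continuous and piecewise smooth, and $\partial_\nu w$ will denote its left derivative.

**Lemma 3.1.** *i. The potentials $u_\theta(x)$ of a smooth family are of class $C^2$ in $(\theta,x)$ if $n\ge4$, and of class $C^1$ if $n=3$.*

*ii. The operator $S$ is a bijection of $C^\infty(\Sigma)$. Each $\beta$ belongs to exactly one null potential. A layer potential and its gradient have smooth restrictions to the supporting hypersurface.*

*iii. In (E), the map $C:\beta\mapsto\partial_\nu w|_\Sigma$ is a classical pseudodifferential operator of order $3-n$ with positive principal symbol.*

*Proof.* In (O), use the regularity of the kernel and Lemma 2.1. In (E), the operator $G$ is, inside $\Omega$, pseudodifferential of order $-n$ with principal symbol $1/p$.

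Locally in $\theta$, write the layers as normal graphs:
$$\langle\lambda_\theta,\varphi\rangle=\int_\Sigma\tau_\theta(y)\,\varphi\big(y+h_\theta(y)\nu(y)\big)\,dS.$$
A derivative of order $j$ in $\theta$ is a sum of such integrals, with at most $j$ derivatives on $\varphi$. Fix $d<q<\infty$. The trace inequality, and Hölder's inequality on the strip between two graphs, show that $\theta\mapsto\lambda_\theta$ is of class $C^j$ with values in $W^{-1-j,q}$. The operator $G$ maps compactly supported elements of this space into $W^{n-1-j,q}_{\rm loc}\subset C^{2-j}$ for $j=0,1,2$. This proves i.

Without the condition $w|_\Sigma=0$, the function $w=G\ell$ has traces
$$w|_\Sigma=S\alpha+S_{01}\beta,\qquad\partial_\nu w|_\Sigma=S_{10}\alpha+S_{11}\beta.$$
We use the standard restriction theorem [20, Chapter 7, Section 11]. If $P$ is classical of order $r<-1$, then $\tau\mapsto P(\tau\,dS)|_\Sigma$ is classical of order $r+1$, and its principal symbol is $1/2\pi$ times the integral of that of $P$ over the conormal variable. Put
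$$M_j(y,\xi)=\frac1{2\pi}\int_{\mathbb R}\frac{t^j\,dt}{p(y,\xi+t\nu)},\qquad j=0,1,2.$$
These integrals converge because $n\ge4$. The principal symbols of $S,S_{01},S_{10},S_{11}$ are $M_0,-iM_1,iM_1,M_2$.

Thus $S$ is elliptic. Coercivity gives $\int\tau S\tau\,dS>0$ for $\tau\ne0$, so $S$ and its transpose are injective. Therefore $S$ is invertible, and ii follows. Finally, $C=S_{11}-S_{10}S^{-1}S_{01}$ has principal symbol $M_2-M_1^2/M_0$, which is positive by the Cauchy–Schwarz inequality. □

For layer potentials $u$ and $v$, write $u\to v$ if $v>u$ on the support of $Tu$. Write $u\prec v$ if a finite chain of at least one such step leads from $u$ to $v$. A *cycle* is a chain from a potential to itself.

**Lemma 3.2.** *Let $I$ be an energy, and let $u,v$ be layer potentials. If $u\prec v$, or if $v\ge u$ and $v\ne u$, then $I(u)<I(v)$. In particular, there is no cycle.*

*Proof.* In the first case it suffices to treat one step $u\to v$. Let $\Sigma$ be the support of $Tu$. Choose a smooth $\psi_0$ with the same value and gradient as $u$ on $\Sigma$. Choose a smooth $\chi$ that equals $\operatorname{dist}(\cdot,\Sigma)^2$ near $\Sigma$ and is positive on $\overline\Omega\setminus\Sigma$.

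Both potentials are bounded, and $u$ is $C^{1,1}$ near $\Sigma$. Hence $\psi=\psi_0-A\chi\le\min(u,v)$ for large $A$. Since $\psi=u$ on $\Sigma$, the function $u$ solves (2.1). Now apply (2.2). □

The next definition allows a pointwise inequality on $\Sigma$ to be replaced by an averaged one.

**Definition 3.1.** A *symmetrizing measure* on $\Sigma$ is a nonzero finite measure $\mu\ge0$ such that
$$\int_\Sigma\big(\beta\,\partial_\nu\tilde w-\tilde\beta\,\partial_\nu w\big)\,d\mu=0 \tag{3.2}$$
for all null potentials $w,\tilde w$, with data $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$.

**Lemma 3.3.** *Let $u_t$, $0\le t\le1$, be the potentials of a smooth family of layers $\sigma_t\,dS$ on $\Sigma_t$. Suppose that*
$$\int_{\Sigma_t}\sigma_t\,\partial_tu_t\,d\mu>0 \tag{3.3}$$
*for every $t$ and every symmetrizing measure $\mu$ on $\Sigma_t$. Then $u_0\prec u_1$.*

*Proof.* **Step 1.** Suppose first that $\partial_tu_t>0$ on $\Sigma_t$ for every $t$. By uniform continuity, $u_t\to u_{t'}$ whenever $t'-t$ is positive and small. A fine partition gives a chain.

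**Step 2.** In general, fix $t_0$ and put $\Sigma=\Sigma_{t_0}$, $\sigma=\sigma_{t_0}$ and $v=\partial_tu_{t_0}|_\Sigma$. Let $W\subset C(\Sigma)$ be the span of the integrands in (3.2).

The affine space $\sigma v+W$ contains a positive function. Otherwise we could separate it from the open cone of positive functions. This would give a symmetrizing measure with $\int\sigma v\,d\mu\le0$, contrary to (3.3).

Thus there are null potentials $w_1,\dots,w_{2r}$, with data $(\alpha_j,\beta_j)$, such that
$$v+q>0,\qquad q=\sum_{l=1}^r\big(h_{2l-1}\partial_\nu w_{2l}-h_{2l}\partial_\nu w_{2l-1}\big),\qquad h_j=\beta_j/\sigma. \tag{3.4}$$

**Step 3.** Assume for now that $n\ge4$. Write the given family as $(\phi_t)_*(\tau_t\,dS)$, with $\phi_{t_0}$ the identity on $\Sigma$. For small $\theta\in\mathbb R^{2r}$, let $U(t,\theta)$ be the potential of
$$\Big(\phi_t+\sum_j\theta_jh_j\nu\Big)_*\Big(\big(\tau_t+\sum_j\theta_j\alpha_j\big)\,dS\Big). \tag{3.5}$$
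Then $\partial_{\theta_j}U(t_0,0)=w_j$. On $\Sigma$, define
$$A_{kj}=\partial_{\theta_k}\partial_{\theta_j}U(t_0,0)+h_k\,\partial_\nu w_j.$$

Let $\gamma:[0,1]\to\mathbb R^{2r}$ be a smooth loop at $0$ that runs in turn through a loop of signed area one in each coordinate plane $(\theta_{2l-1},\theta_{2l})$. Put $A(s)=\sum_{k,j}A_{kj}\gamma_k(s)\gamma_j'(s)$. The second derivatives of $U$ are symmetric in $k,j$, so their contribution to $\int_0^1A$ vanishes. Therefore
$$\int_0^1A(s)\,ds=q.$$

By Lemma 3.1, we can choose smooth $\zeta_{kj}$ with $S\zeta_{kj}$ uniformly close to $A_{kj}$. Set
$$\zeta(s)=\sum_{k,j}\zeta_{kj}\Big(s\int_0^1\gamma_k\gamma_j'-\int_0^s\gamma_k\gamma_j'\Big).$$
Then $\zeta(0)=\zeta(1)=0$, and $S\zeta'(s)$ is uniformly close to $q-A(s)$. By (3.4), we may arrange that
$$v+A(s)+S\zeta'(s)>0\quad\text{on }\Sigma,\qquad0\le s\le1. \tag{3.6}$$

**Step 4.** Let $c\in\{0,1\}$. In (3.5), substitute $t=t_0+\varepsilon^2(s-c)$ and $\theta=\varepsilon\gamma(s)$, and add $\varepsilon^2\zeta(s)$ to the density. For small $\varepsilon$ this is a smooth family of layers in $s$. At the endpoints $t_0=0,1$ we use only $c=t_0$.

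The point of the support corresponding to $y\in\Sigma$ is
$$y+\varepsilon\sum_k\gamma_k(s)h_k(y)\nu(y)+O(\varepsilon^2).$$
Because $w_j(y)=0$, Taylor's formula shows that the $\theta_j$-derivative of the potential at this point is $\varepsilon\sum_k\gamma_kA_{kj}(y)+o(\varepsilon)$. The total $s$-derivative of the potential, evaluated at this point, is therefore
$$\varepsilon^2\big(v+A(s)+S\zeta'(s)\big)(y)+o(\varepsilon^2),$$
uniformly in $s$ and $y$. It is positive by (3.6).

If $n=3$, the quantity being expanded at the node $x_i$ is
$$\sum_j\big(G(x_i,x_j)\,\sigma_j'+\partial_yG(x_i,x_j)\,\sigma_jx_j'\big),$$
where $x_j(s)$ and $\sigma_j(s)$ are the nodes and their masses. Since $G$ is $C^1$, this quantity is unchanged if, near each diagonal point, we replace $G$ by a smooth extension of its restriction to $\{x\le y\}$. The same calculation then applies, with left derivatives of the $w_j$.

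By Step 1, we have $u_{t_0}\prec u_t$ for all $t>t_0$ close to $t_0$, and $u_t\prec u_{t_0}$ for all $t<t_0$ close to $t_0$. By transitivity, the supremum of $\{t:u_0\prec u_t\}$ belongs to this set and equals $1$. □

**Lemma 3.4.** *Suppose that there is no cycle. Then every $\Sigma$ carries a symmetrizing measure $\mu$. If $\mu$ is unique up to a factor and its support has at least three points, then the form*
$$B(\sigma,\tau)=\int_\Sigma\sigma\,S\tau\,d\mu$$
*is symmetric on $C^\infty(\Sigma)$.*

*Proof.* If there were no symmetrizing measure, Lemma 3.3 applied to a constant family would give a cycle.

Suppose that $\omega(\sigma,\tau)=B(\sigma,\tau)-B(\tau,\sigma)$ is not identically zero. Since $S$ is onto, the functionals $\ell_\sigma=B(\sigma,\cdot)$ with $\sigma>0$ are nonzero and span a space of dimension at least three. If $\omega$ vanishes on $\ker\ell_\sigma\times\ker\ell_\sigma$, then $\omega=\ell_\sigma\wedge\ell'$ for some $\ell'$. In that case $\omega$ has rank two and $\ell_\sigma$ lies in its range. This cannot hold for every $\sigma>0$.

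We can therefore choose $\sigma>0$ and $e_0,e_1,e_2$ such that
$$\ell_\sigma(e_0)=1,\qquad\ell_\sigma(e_1)=\ell_\sigma(e_2)=0,\qquad\omega(e_1,e_2)=2.$$
Put $z(t)=e_1\cos t+e_2\sin t$. The mean of $B(z,z')$ is $1$, so $\eta(t)=\int_0^t(1-B(z,z'))$ is $2\pi$-periodic. For small $\varepsilon$, the closed curve $\sigma_t=\sigma+\varepsilon z+\varepsilon^2\eta e_0$ consists of positive densities and satisfies
$$B(\sigma_t,\sigma_t')=\varepsilon^2+O(\varepsilon^3)>0.$$
Lemma 3.3 now gives a cycle, a contradiction. □

**Lemma 3.5.** *Suppose that every finite set $F\subset\Omega$ carries a positive function $\rho_F$ such that*
$$\rho_F(x)G(x,y)=\rho_F(y)G(y,x),\qquad x,y\in F,\ x\ne y. \tag{3.7}$$
*Then $T$ is symmetrizable and $n$ is even.*

*Proof.* Join distinct points $x,y$ when $G(x,y)\ne0$. This relation is symmetric by (3.7). Every $x$ is joined to some $y$, since $GT\varphi=\varphi$ for test functions. All points near $x$ are joined to the same $y$. The components of this graph are therefore open, and there is only one because $\Omega$ is connected.

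Fix $\rho=1$ at one point, and extend it along edges by
$$\rho(x)=\rho(y)\,G(y,x)/G(x,y).$$
By (3.7), the result is positive and independent of the path. The formula shows that $\rho$ is smooth in $\Omega$. The kernel $\rho(x)G(x,y)$ is symmetric, so $\rho T=T^t\rho$ on test functions. Equivalently,
$$T-T^t=\rho^{-1}[T^t,\rho]. \tag{3.8}$$

The right side has order at most $n-1$, so $n$ is even. The terms of order $n-1$ show that $\partial_\xi p(x,\xi)\cdot\nabla\log\rho(x)$ extends smoothly to $\overline\Omega$ for each $\xi$. The vectors $\partial_\xi p(x,\xi)$ span $\mathbb R^d$, because $\xi\cdot\partial_\xi p=np\ne0$ for $\xi\ne0$. Hence $\nabla\log\rho$, and then $\log\rho$, extend smoothly to $\overline\Omega$. Identity (2.3) follows by density in (E), and from $u=G(Tu)$ in (O). □

## 4. Classification of energies

We begin with the elliptic setting. By a *sphere* we mean the image of a fixed small round sphere under a compactly supported smooth isotopy of $\Omega$. By the disc theorem [21, Chapter 8], such isotopies carry any finite family of disjoint, positively oriented embedded closed balls to any other of the same size. Consequently, equatorial discs of finitely many disjoint closed balls in $\Omega$ lie on a common sphere. In particular, every finite set lies on a sphere.

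**Theorem 4.1.** *Assume (E). The following statements are equivalent.*

*i. Problem (2.1) has an energy.*

*ii. For every $N$ and all positive continuous costs, problem (2.5) has only the trivial solution.*

*iii. The operator $T$ has order two or is symmetrizable.*

*Proof.* Assume iii. Lemma 2.2 gives i, with an energy $I$ that is valid for all obstacles. For a solution of (2.5), the function $u^{i+1}$ lies above the obstacle of $u^i$. Thus $I(u^i)<I(u^{i+1})$ unless $u^i=u^{i+1}$. Going around the cycle shows that all the $u^i$ coincide. The constraints are then inactive, so $u^i=Gf$. This proves ii.

Conversely, let $n\ge4$ and $f=0$, and assume i or ii. We claim that there is no cycle. Under i, this is Lemma 3.2. Under ii, suppose that $u^i\to u^{i+1}$ for $i\in\mathbb Z/N\mathbb Z$, and put
$$k_i=\max(u^{i+1}-u^i,\delta).$$
For small $\delta>0$, we have $u^i\ge u^{i+1}-k_i$, with equality on the support of $Tu^i$. This is a nontrivial solution of (2.5), which proves the claim.

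Let $\Sigma$ be a sphere. By Lemma 3.4 it carries a symmetrizing measure $\mu$. In terms of the operator $C$ of Lemma 3.1, condition (3.2) reads
$$(Ch)\,\mu=C^t(h\mu),\qquad\forall h\in C^\infty(\Sigma). \tag{4.1}$$

We first show that $\mu$ has a smooth density. Since $C$ has negative order, its kernel is integrable. Since its principal symbol is nonzero, for each $x$ there is an $h$ vanishing near $x$ with $Ch(x)\ne0$. The right side of (4.1) is smooth near $x$, so $\mu$ is smooth there as well.

Next, let $\mu$ be any smooth real solution of (4.1). Then
$$\mu\,(C-C^t)=[C^t,\mu].$$
The principal symbol $c$ of $C$ is real, so $C-C^t$ has order at most $2-n$. Comparing symbols of this order gives
$$|\partial_\xi c(y,\xi)\cdot d\mu(y)|\le A\,|\mu(y)|\,|\xi|^{2-n}.$$
Where $d\mu\ne0$, take $\xi=d\mu$. Since $\xi\cdot\partial_\xi c=(3-n)c$ and $c>0$, we obtain $|d\mu|\le A'|\mu|$. As $\Sigma$ is connected, a solution that vanishes at one point vanishes identically. The symmetrizing measure therefore has a positive density and is unique up to a factor.

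Lemma 3.4 now gives $\mu(x)G(x,y)=\mu(y)G(y,x)$ for distinct $x,y\in\Sigma$. Every finite set lies on a sphere, so Lemma 3.5 proves iii. □

In order two there are many different energies, since $\int v$ may be replaced by $\int\varphi v$ for any positive continuous $\varphi$. In higher order this freedom disappears.

**Theorem 4.2.** *Assume (E) with $n\ge4$. Let $I$ be an energy that is finite and continuous on the set of supersolutions, in the norm of $H$. Then $I=\Phi\circ I_\rho$ on this set, where $I_\rho$ is given by (2.6) and $\Phi$ is strictly increasing.*

*Proof.* By Theorem 4.1, $T$ is symmetrizable. Take $f=0$, so that $I_\rho(v)=Q(v)=\langle Tv,\rho v\rangle$. For null potentials on a sphere,
$$\langle Tw,\rho\tilde w\rangle=\int_\Sigma\rho\,\beta\,\partial_\nu\tilde w\,dS.$$
Thus $\rho\,dS$ is a symmetrizing measure. By the preceding proof, it is the only one up to a factor.

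Let $u,v$ be potentials of layers on spheres, with $Q(u)<Q(v)$. Join the layers by a smooth family on spheres. Multiplying by a smooth positive factor equal to $1$ at both ends, we may assume that
$$0<\frac d{dt}Q(u_t)=2\int_{\Sigma_t}\rho\,\sigma_t\,\partial_tu_t\,dS.$$
Lemmas 3.3 and 3.2 give $I(u)<I(v)$.

These potentials are dense among supersolutions. Indeed, by the bipolar theorem, nonnegative test functions are dense in the positive cone of $H^{-m}$. Given such a function, move its mass in each cube of a grid of side $r$ to a fixed rescaled smooth bump on a central flat disc of radius $r/4$. The trace and Poincaré inequalities bound the error in $H^{-1}$ by $O(r)$. The discs lie on one sphere, and adding a small constant density makes the measure a layer.

By continuity, $Q(u)<Q(v)$ implies $I(u)\le I(v)$ for all supersolutions. Replacing $v$ by $(1+\eta)v$ and letting $\eta\downarrow0$ shows that $I$ depends only on $Q$. The dependence is strictly increasing because $Q$ takes every positive value on potentials of layers on spheres. □

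We now turn to one dimension, where odd orders and general two-point conditions are allowed.

**Theorem 4.3.** *Assume (O). Problem (2.1) has an energy if and only if $T$ is symmetrizable. In particular, it has no energy if $n$ is odd.*

*Proof.* Sufficiency is Lemma 2.2. Suppose that $I$ is an energy, and take $f=0$.

There is $\delta>0$ such that, on each interval of length at most $\delta$, the operator has a Pólya factorization [22, Chapter 3]:
$$T=\pm D_n,\qquad D_0w=r_0w,\qquad D_jw=r_j(D_{j-1}w)',$$
with smooth positive $r_j$. On such an interval, a nonzero solution of $Tw=0$ has at most $n-1$ zeros, counted with multiplicity.

A *mesh* is a set $\Sigma=\{x_1<\dots<x_N\}\subset\Omega$, with $N\ge3n$, in which any $n+1$ consecutive nodes lie in such an interval. We call the first and last $\max(1,n-3)$ nodes *outer* and the others *inner*. A *cell* is the interval between two adjacent nodes.

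**Step 1: Splines.** A *null spline* on a set of consecutive nodes is a function of class $C^{n-3}$ that solves $Tw=0$ off these nodes and vanishes at them. A null spline on $\Sigma$ satisfying the boundary conditions is a null potential, with $\beta=-p_n[w^{(n-2)}]$, where brackets denote the jump.

Suppose that a null spline is nontrivial on every cell between $k\le n+1$ consecutive nodes and vanishes outside them. Then $D_1w$ changes sign in each of the $k-1$ cells. Differentiating a continuous, piecewise smooth function of compact support adds at least one sign change. Hence $D_{n-2}w$ has at least $k+n-4$ sign changes. It is monotone on each cell, so it has at most $2k-3$. Thus $k\ge n-1$.

Conversely, on $n-1$ consecutive nodes there are $2n-2$ jumps to choose. Compact support imposes $n$ linear conditions, and vanishing at the intermediate nodes imposes $n-3$ more. We obtain a nonzero null spline $z_j$ supported in $[x_j,x_{j+n-2}]$. By the preceding bound, it is nontrivial on every cell of this interval.

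On its first cell, $z_j$ has a zero of exact order $n-2$ at the left end, a simple zero at the right end, and no other zero. Such a piece is unique up to a factor. The corresponding statement holds on the last cell.

We shall also need a joining property. *Let $y_1<\dots<y_M$ be consecutive nodes, $M\ge n-1$. Any solutions $s_-,s_+$ of $Ts=0$ with $s_-(y_1)=s_+(y_M)=0$ are the two end pieces of a null spline on these nodes.* Indeed, these null splines form a space of dimension at least $n+M$. Subtracting multiples of the $z_j$ from left to right shows that those with zero end pieces form a space of dimension $M-n+2$. The map to the end pieces therefore has rank at least $2n-2$, which is the dimension of its target.

**Step 2: Some symmetrizing measure is nonzero at an inner node.** Suppose not. On $n+1$ consecutive inner nodes, choose masses $\tau$, not all zero, such that $z=G\tau$ vanishes outside the interval they span. This imposes only $n$ linear conditions. If $z$ changed sign, then $D_{n-1}z$ would change sign at least $n$ times, although it is constant on each of $n$ cells. We may therefore take $z\ge0$.

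By Lemma 2.1, choose masses $\sigma>0$ on $\Sigma$ with $u=G\sigma>0$ on $\Sigma$. Scale $\tau$ so that $\sigma+\tau>0$. For $0<r<r'$, consider
$$u_t=r\,(r'/r)^t\big(u+(1-t)z\big).$$
The function $z$ vanishes on the support of every symmetrizing measure, so (3.3) holds. Lemmas 3.2 and 3.3 give
$$I(ru)<I\big(r(u+z)\big)<I(r'u).$$
The intervals $\big(I(ru),I(r(u+z))\big)$, $r>0$, are thus nonempty and pairwise disjoint. There are uncountably many of them, which is impossible.

**Step 3: The order is even.** Let $\mu=(\mu_i)$ be any real solution of (3.2).

If $n=3$, each $z_j$ is supported on one cell. Apply (3.2) to $z_{i-1}$ and $z_i$. With left derivatives, the integrand is nonzero at $x_i$ and zero at all other nodes. Hence $\mu_i=0$ at every inner node, contrary to Step 2.

Let $n\ge4$, and let $x_i,x_{i+1}$ be inner nodes. The supports of $w=z_{i-n+3}$ and $\tilde w=z_i$ overlap in this one cell. Normalize both to be positive there. Then (3.2) reduces to
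$$\mu_{i+1}\,\beta(x_{i+1})\,\tilde w'(x_{i+1})=\mu_i\,\tilde\beta(x_i)\,w'(x_i).$$
We have $w'(x_i)>0>\tilde w'(x_{i+1})$. The jump of $\tilde w^{(n-2)}$ at $x_i$ is positive, and that of $w^{(n-2)}$ at $x_{i+1}$ has sign $(-1)^{n-1}$. Therefore
$$\mu_{i+1}=(-1)^n\gamma_i\,\mu_i, \tag{4.2}$$
where $\gamma_i>0$ does not depend on $\mu$. For odd $n$, every nonnegative solution vanishes at the inner nodes, again contrary to Step 2.

Thus $n\ge4$ is even, and every mesh carries a symmetrizing measure that is positive at all inner nodes.

**Step 4: The boundary conditions.** Let $E$ be the $n$-dimensional space of pairs $(s_-,s_+)$ of solutions of $Ts=0$ that satisfy the boundary conditions when $s_-$ is used at $a$ and $s_+$ at $b$. Let $n_\pm$ be the dimensions of its two projections. Since $G(x,x)>0$, each evaluation $s_\pm(x)$, $x\in\Omega$, is a nonzero functional on $E$. Denote by $w_j$ the null potential with $\beta=1$ at $x_j$ and $\beta=0$ at the other nodes.

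Suppose that $n_-=1$. Then $s_-(x_1)=0$ forces $s_-=0$. Proceeding cell by cell, the bound on zeros shows that $w_j=0$ on $(a,x_j)$ and $w_j'(x_{j+1})\ne0$. Applying (3.2) to $w_j,w_{j+1}$ gives $\mu_{j+1}=0$ for all $j\ge1$, contrary to Step 2. Hence $n_-\ge2$. Similarly, $n_+\ge2$.

**Step 5: Symmetry.** Fix a finite set $F\subset\Omega$, and open intervals $J_-$ and $J_+$ to its left and right. Evaluations of $s_\pm$ on $J_\pm$ span subspaces of $E^*$ of dimensions $n_\pm\ge2$. Their sum has dimension $n\ge4$. We can therefore choose two points in each interval at which the four evaluations are independent.

It follows that, on a nonempty open subset of $E$, both $s_\pm$ change sign in their respective intervals. For almost every element of $E$ all zeros in $\Omega$ are simple, by Sard's theorem and the nonvanishing of the evaluations. Fix such a pair, with simple zeros $x_1\in J_-$ and $x_N\in J_+$.

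We construct a mesh and a null potential $\tilde w$ together. Start with $\tilde w=s_-$ to the left of $x_1$. Suppose that $\tilde w(x_i)=0\ne\tilde w'(x_i)$. Put $x_{i+1}=x_i+r$, and choose a jump of $\tilde w^{(n-1)}$ alone at $x_i$ so that $\tilde w(x_{i+1})=0$. Taylor's formula gives
$$\tilde w'(x_{i+1})\longrightarrow-(n-2)\,\tilde w'(x_i)\qquad(r\to0).$$
So the new zero is simple for small $r$. Continue up to $x_{n-2}$, staying inside $J_-$, and do the same from the right. Complete these nodes to a mesh containing $F$, and join the two parts across the inner nodes by Step 1. At every outer node, the resulting null potential has $\tilde\beta=0$ and $\tilde w'\ne0$.

If a real solution $\mu$ of (3.2) vanishes at one inner node, it vanishes at all of them by (4.2). For an outer node $x_i$, applying (3.2) to $w_i,\tilde w$ then gives $\mu_i\tilde w'(x_i)=0$. Hence $\mu=0$.

The symmetrizing measure on this mesh is therefore unique up to a factor. It is positive on $F$ by Step 3. Lemma 3.4 gives (3.7), and Lemma 3.5 completes the proof. □

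We return to the applications of Section 2.

**(I.)** For $T=-d^3/dx^3$, Theorem 4.3 gives the following result.

**Corollary 4.1.** *For no smooth load does the third-order obstacle problem (2.4) have an energy.*

Thus neither the functional proposed in [8, Eq (2.4)] nor any replacement for it characterizes the solutions of (2.4) by minimization over the sets $\{v\ge\psi\}$. Placing the constraint on $v'$ gives a different problem, to which the corollary does not apply.

**(II.)** Let $T=\Delta^2+V\cdot\nabla+c$. If $T$ is symmetrizable, the third-order terms in (3.8) force $\rho$ to be constant, and then $V=0$. Theorem 4.1 therefore gives the following result.

**Corollary 4.2.** *If $T=\Delta^2+V\cdot\nabla+c$ satisfies (E), then it has an energy if and only if $V\equiv0$. Otherwise (2.5) has a nontrivial solution for some $N$ and some positive continuous costs.*

**Remark 4.1.** Corollary 4.2 applies to $\Delta^2+\varepsilon\,\partial_{x_1}$ for every $\varepsilon\ne0$. This operator is strongly monotone and Lipschitz continuous from $H_0^2$ to its dual, and it tends to $\Delta^2$ in operator norm as $\varepsilon\to0$. No smallness condition on the nonsymmetric part can therefore ensure uniqueness in (2.5) for all numbers of modes.

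## 5. Conclusions

In the settings (E) and (O), an obstacle problem has an energy exactly when Perron's principle or a weighted Dirichlet principle supplies one. Above order two, the only $g$-symmetry that matters is symmetry with respect to a positive weight, and this excludes odd order. Weighted positivity remains useful without symmetry, as the uniqueness proof for (2.4) shows, but it does not lead to a minimum principle. In (E), the absence of an energy is equivalent to nonuniqueness in a switching problem with identical modes.

We have not estimated the number of modes needed for nonuniqueness. Systems, and non-elliptic operators of odd order in several variables, are not covered by the proofs given here.
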